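# Iterative Classroom Teaching with Hard Labels

Claude

*Autonomous unpublished manuscript*

## Abstract

A classroom of gradient descent learners receives one common stream of examples, although its members start from different models and learn at different rates. Yeo et al. (2019) showed that $O(\min\{d,N\}\log\frac1\epsilon)$ examples teach a $d$-dimensional regression model to $N$ such students. We solve the corresponding problem for classification, where every example moves even a student who already holds the target.

For logistic students with hard labels, the optimal number of examples is $\Theta(\min\{d,N\}\log\frac1\epsilon)$, while the greedy teacher of Yeo et al. can need $\Omega(\epsilon^{-2})$. The teacher need not observe anyone. One fixed sequence of $O(d\log\frac d\epsilon)$ examples works for every initial state in a ball and every learning rate in an interval, and $O(\log\frac1\epsilon)$ examples suffice if the students project onto that ball. The construction covers softmax and other analytic losses, and it can be carried out by rescaling any non-separable data set. We also give an explicit, correctly labelled sequence that teaches the decision boundary at the optimal rate when each student has its own unknown loss.

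## 1 Introduction

Machine teaching asks for the shortest training sequence that leads a given learner to a given model (Goldman and Kearns 1995; Zhu et al. 2018).

**Individual teaching.** Liu et al. (2017) showed that a teacher who sees the state of a gradient learner and knows its learning rate can reach accuracy $\epsilon$ with $O(\log\frac1\epsilon)$ examples. Their result includes the logistic loss. Later teachers replace direct observation by queries (Liu et al. 2018), synthesize labels or inputs (Liu et al. 2021; Qiu et al. 2023), or plan ahead by optimal control (Lessard, Zhang and Zhu 2019). All of these guarantees fit the examples to one particular learner. In a different learner model, Devidze et al. (2020) show that a small error about the learning rate can defeat a teacher.

**Classroom teaching.** Zhu, Liu and Lopes (2017) studied a common training set for several batch learners. Yeo et al. (2019) introduced the iterative version. Their teacher observes all students and greedily minimizes the mean squared distance to the target, and they prove the bound $O(\min\{d,N\}\log\frac1\epsilon)$ for the squared loss. Zhang et al. (2023) treat several nonparametric learners, each with its own target and examples.

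Two of the three experiments of Yeo et al. are classification tasks, but their theory does not cover classification. Their proof relies on an exact regression label giving zero gradient at the target, so that no example disturbs a student who has finished.

With a hard label, the logistic gradient of a nonzero example never vanishes. Two students who sit at the target and have different rates are separated by the next example. Shortening the example does not solve this, because the disturbance is of order $\|x\|$ and the contraction between students is of order $\|x\|^2$. To our knowledge, no bound polylogarithmic in $1/\epsilon$ was known for such a classroom.

### 1.1 Overview of our Approach

We let the students scatter during teaching and arrange for them to meet at the last step. Working backwards from that step, we construct examples for which *every* learning rate has a bounded trajectory that ends exactly on the target. Each real student converges exponentially to the trajectory for its own rate. The difficulty is that finitely many choices must satisfy a continuum of constraints, one for each rate.

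**Contributions.**

1. For logistic, softmax and other analytic losses, one sequence of hard-labelled examples teaches any target to the whole classroom at a linear rate, with no feedback (Theorem 1).
2. If the students have different, unknown losses, an explicit sequence of correctly labelled examples still teaches them the target classifier at a linear rate (Theorem 2).
3. These rates are optimal even for a teacher who sees everything. The greedy rule is exponentially slower (Theorem 3).
4. For the logistic loss, a re-scalable pool with fixed labels can teach every classroom at a linear rate if and only if it can teach every single student at all (Theorem 4, Appendix B).

Rajput, Lee and Papailiopoulos (2022, Theorem 1) used the plan of building one exact trajectory and attracting all others to it. They ordered a one-dimensional finite sum for a single known step size. The main new step here is to do this for a continuum of step sizes at once.

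Steering a family of systems by one input is the subject of ensemble control (Li and Khaneja 2006), where linear families are handled by polynomial approximation (Li and Qi 2016). Our proof also uses an elementary form of Weierstrass division and a standard estimate from the analysis of cyclic projections. Both are proved below.

## 2 The Model

**Notation.** The norm $\|\cdot\|$ is Euclidean for vectors and Frobenius for weight matrices. The closed ball of radius $\rho$ about $w$ is $B(w,\rho)$, and $\mathrm{Proj}$ is Euclidean projection. Logarithms are natural.

**Parameters.** An example is a pair $(x,y)$ with $x\in\mathbb R^d$, $\|x\|\le D$, and $y$ in a finite set $\mathcal Y$. A model is a matrix $w\in\mathbb R^{p\times d}$, and its loss on $(x,y)$ is $\ell_y(wx)$. Binary classification has $p=1$.

We call a differentiable loss *regular* if

- each $\ell_y$ is real analytic near $0$, with $\nabla^2\ell_y(0)\succ0$, and
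- the vectors $\nabla\ell_y(0)$, $y\in\mathcal Y$, span $\mathbb R^p$.

The logistic loss $\log(1+e^{-ys})$ is regular, as are the probit, exponential and squared hinge losses. So is softmax cross-entropy with $p+1$ classes. There we identify $\mathbb R^p$ with the score vectors that sum to zero, since a common shift affects neither predictions nor gradients.

**Classroom.** Student $j$ has a rate $\eta_j\in[\eta_{\min},\eta_{\max}]$, where $\eta_{\min}>0$, and an initial state with $\|w_j^0\|\le R$. On the common example $(x^t,y^t)$ it updates by

$$
w_j^{t+1}=\mathrm{Proj}_{\mathcal W}\Big(w_j^t-\eta_j\nabla\ell_{y^t}(w_j^tx^t)\,(x^t)^\top\Big).
$$

The target satisfies $\|w^*\|\le R$. We consider two kinds of classroom.

- *Unconstrained* students have $\mathcal W=\mathbb R^{p\times d}$. We then put $\rho=\infty$.
- *Projected* students, as in Yeo et al., have $\mathcal W=B(0,R)$. We then assume $\rho:=R-\|w^*\|>0$.

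**Teacher.** Our teachers know $w^*$, $R$, $D$, $\mathcal W$ and the interval of rates. They receive no feedback. Our lower bounds hold for teachers who know and observe everything.

**Teaching objective.** The main objective is the strict one of Yeo et al.:

$$
\|w_j^T-w^*\|\le\epsilon\quad\text{for every student }j.\tag{1}
$$

For binary classification with $w^*\ne0$ we also consider teaching only the classifier:

$$
\angle(w_j^T,w^*)\le\epsilon\quad\text{for every student }j.\tag{2}
$$

## 3 Classroom Teaching

In this section the students share a known regular loss.

**Teaching protocol.** As in the synthesis-based teaching of Liu et al. (2017), the teacher chooses both $x^t$ and $y^t$. Objective (1) requires this freedom. Under the logistic loss, labels that agree with the target classifier can never decrease $\langle w,w^*\rangle$ for an unconstrained student.

**Example construction.** We describe the idea for the logistic loss with $d=1$. Appendix A gives the full construction. Fix a small magnitude $\gamma$ and put $u=\gamma w$ and $\theta=\eta\gamma^2$. An example with $yx=\gamma s$ acts by

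$$
u\mapsto u+\frac{\theta s}{1+e^{su}}.
$$

A *lesson* consists of one long example followed by a fixed number of short ones. The long example has $s=1$, and near $u=0$ it acts roughly as $u\mapsto(1-\theta/4)u+\theta/2$. The short examples act almost as translations. We choose them to cancel the push $\theta/2$ and add a push $\theta v$, where $v$ is a free real parameter. The whole lesson acts as

$$
\Phi(u,\theta,v)\approx(1-\theta/4)\,u+\theta v.
$$

Suppose the student with rate $\theta$ should be at $U(\theta)$ after the lesson. Before the lesson it should be near

$$
\frac{U(\theta)-\theta v}{1-\theta/4}.
$$

Real students have small $\theta$, so this backward step is expanding for them, and repeating it normally blows up. The expression has a pole at $\theta=4$, a rate that no student has. We use the free parameter to remove this pole, taking $v\approx U(4)/4$.

The quotient is then holomorphic on a large disc of complex rates. On the boundary of that disc we divide by a large number, so the maximum principle controls the quotient at all rates inside. This leaves enough room to absorb the nonlinear terms exactly, by a fixed point argument.

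> **Algorithm 1: Backward lesson planning, for one direction**
>
> 1. Set $U_0(\theta)\equiv\gamma w^*$.
> 2. For $l=0,\dots,L-1$, use Lemma 3 to find $v_l$ and a holomorphic $U_{l+1}$ with $\Phi(U_{l+1}(\theta),\theta,v_l)=U_l(\theta)$ on the whole disc.
> 3. Present the lessons in the order $v_{L-1},\dots,v_1,v_0$.

Define

$$
\gamma_0=\min\Big\{D,\ \frac1R,\ \frac1{\sqrt{\eta_{\max}}},\ \frac{\rho}{\eta_{\max}}\Big\},\qquad \alpha=\eta_{\min}\gamma_0^2.\tag{3}
$$

**Theorem 1.** *For every regular loss there is a constant $C$, depending only on the loss, with the following property. For every target and every $0<\epsilon\le R/2$, one sequence of examples achieves (1) simultaneously for all initial states in $B(0,R)$ and all rates in $[\eta_{\min},\eta_{\max}]$. Its length is at most*

*(i) $\ \dfrac{Cd}{\alpha}\log\dfrac{d}{\gamma_0\epsilon}$ for unconstrained students;*

*(ii) $\ \dfrac{C}{\alpha}\log\dfrac{1}{\gamma_0\epsilon}$ for projected students.*

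*In (i), $d$ can be replaced by $k$ for any classroom in which the rows of all matrices $w_j^0-w^*$ lie in a known $k$-dimensional subspace.*

**Remark 1.** A teacher who sees the initial states of $N$ binary classifiers can take $k\le\min\{d,N\}$. This gives, for classification, the rate that Yeo et al. obtained for regression. Our $\alpha$ is of the same order as their $\alpha_{\min}$ for the static choice of magnitude, apart from the extra caps $1/R$ and $\rho/\eta_{\max}$ in (3). In their projected model, part (ii) depends on neither $d$ nor $N$.

## 4 Robust Classroom Teaching

We now let each student choose its own loss, and we require every label to be correct. The students are unconstrained binary classifiers, $d\ge2$, and student $j$ uses the loss $\varphi_j(y\langle w,x\rangle)$. The teacher knows only constants $0<\mu\le\beta$ such that

$$
\mu\le-\varphi_j'(s)\le\beta,\qquad \mu\le\frac{\varphi_j'(s)-\varphi_j'(s')}{s-s'}\le\beta\qquad\text{for distinct }s,s'\in[-\tfrac12,\tfrac12].\tag{4}
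$$

No analyticity is assumed. One classroom may mix logistic, exponential and squared hinge students.

Objective (1) is now impossible in general. Consider two students who start at $0$, one with loss $\varphi(s)$ and rate $\eta$, the other with loss $\varphi(2s)$ and rate $\eta/4$. The second always has exactly half the weights of the first. We therefore aim for (2).

**Example construction.** Only $z^t=y^tx^t$ matters to the update, and the label is correct when $\langle z^t,w^*\rangle>0$. We choose the examples so that their tail sums $S^t=z^t+\dots+z^{T-1}$ satisfy

$$
\langle S^t,z^t\rangle=\gamma^2\quad\text{for all }t<T.\tag{5}
$$

We also keep $\langle z^t,w^*\rangle$ constant. A suitably placed student then has the same margin on every example. Its loss and rate enter only through one scalar, and it ends on the line $\mathbb Rw^*$ whatever that scalar is.

Let $k=d-1$, and let $b_0=w^*/\|w^*\|,b_1,\dots,b_k$ be an orthonormal basis. Put

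$$
\gamma=\min\Big\{\frac D3,\ \frac1{20R},\ \frac1{\sqrt{20\beta\eta_{\max}}}\Big\},\qquad \bar\alpha=\mu\,\eta_{\min}\gamma^2.
$$

> **Algorithm 2: Constant-margin teaching, with $n$ rounds**
>
> 1. Set $T=kn$, $\tau=\gamma/\sqrt{2T}$ and $S^T=0$.
> 2. For $t=T-1,\dots,0$:
>    - Let $i=1+(t\bmod k)$ and $a=\langle S^{t+1},b_i\rangle$.
>    - Let $\zeta_t$ be a root of $\zeta(a+\zeta)=\gamma^2-\tau^2(T-t)$ with $a\zeta_t\le0$.
>    - Set $z^t=\tau b_0+\zeta_tb_i$ and $S^t=S^{t+1}+z^t$.
> 3. Present examples with $y^tx^t=z^t$ in the order $t=0,\dots,T-1$.

**Theorem 2.** *Let $0<\epsilon<1$, and let*

$$
n=\Big\lceil\max\Big\{\frac{12}{\bar\alpha}\log\frac{\sqrt d}{\epsilon},\ \frac1{k\bar\alpha^2}\Big\}\Big\rceil.
$$

*Algorithm 2 achieves (2) simultaneously for all losses satisfying (4), all rates in $[\eta_{\min},\eta_{\max}]$ and all initial states in $B(0,R)$. It uses $T=O(d\,\bar\alpha^{-1}\log\frac d\epsilon+\bar\alpha^{-2})$ examples. Every example is correctly labelled, with normalized margin*

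$$
\frac{y^t\langle w^*,x^t\rangle}{\|w^*\|\,\|x^t\|}\ge\frac1{\sqrt{10T}}.
$$

**Remark 2.** Every classifier within angle $1/\sqrt{10T}$ of $w^*$ is consistent with these examples. The students nevertheless end exponentially closer to $w^*$. The extra precision comes from the order and the lengths of the examples.

## 5 Limits of Classroom Teaching

Let $\sigma(s)=1/(1+e^{-s})$.

**Theorem 3.** *Consider unconstrained logistic students with a common rate $\eta\le2/D^2$. The teacher may observe everything and use any labels.*

*(i) Let $k=\min\{d,N-1\}\ge2$. For every sufficiently small $\epsilon$ there are initial states for $N$ students such that each of (1) and (2) requires*

$$
T\ge\frac{k-1}{4\eta D^2}\log\frac1\epsilon.
$$

*(ii) Let two students start at different points, and let $\epsilon_t$ be the larger of their distances to $w^*$ at time $t$. Every infinite sequence of examples satisfies*

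$$
\limsup_{t\to\infty}\ t\,\epsilon_t^2\ \ge\ \eta\sigma_0^2/4,\qquad\text{where }\sigma_0=\sigma\big(-(\|w^*\|+1)D\big).
$$

**The optimal number of examples.** Part (i) shows that Theorems 1(i) and 2 have the optimal order $d\log\frac1\epsilon$ as $\epsilon\to0$. Suppose also that the problem is normalized so that $RD\le1$ and $\eta_{\max}D^2\le1$. Then $\gamma_0=D$, and the bounds match in every parameter. For $d\ge2$, $N\ge3$ and small $\epsilon$, the worst-case number of examples that an omniscient teacher needs for unconstrained logistic students is

$$
\Theta\Big(\frac{\min\{d,N\}}{\eta_{\min}D^2}\log\frac1\epsilon\Big).
$$

The lower bound uses only students of rate $\eta_{\min}$. In this regime, adding faster students with arbitrarily many different rates costs only a constant factor.

**The greedy teacher.** The rule of Yeo et al. chooses the example that minimizes the next mean squared error. It does not depend on $\epsilon$, so it defines one infinite sequence. It never increases that error, because $x=0$ is available. By part (ii), on two logistic students it needs $\Omega(\epsilon^{-2})$ examples for arbitrarily small values of $\epsilon$.

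The same holds for two projected students who start within $\rho/2$ of the target, since the greedy rule then never triggers the projection. A footnote of Yeo et al. suggests that their analysis extends to other losses. For hard labels it does not.

## 6 Conclusion

A diverse classroom can learn a linear classifier from common hard-labelled examples with the same dependence on dimension and accuracy as was known for regression. The teacher needs no feedback, but it has to plan for a known final step.

Our results have several limits. The constant in Theorem 1 is large and has not been optimized. Both constructions vary the lengths of the examples and assume that each student's rate is constant in time. Both need curvature near score zero, so they exclude the hinge loss. We do not know whether analyticity can be removed from Theorem 1.

## References

- Devidze, R., Mansouri, F., Haug, L., Chen, Y., and Singla, A. (2020). Understanding the power and limitations of teaching with imperfect knowledge. *IJCAI*. arXiv:2003.09712.
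- Goldman, S. A., and Kearns, M. J. (1995). On the complexity of teaching. *Journal of Computer and System Sciences* 50.
- Lessard, L., Zhang, X., and Zhu, X. (2019). An optimal control approach to sequential machine teaching. *AISTATS*. arXiv:1810.06175.
- Li, J.-S., and Khaneja, N. (2006). Control of inhomogeneous quantum ensembles. *Physical Review A* 73.
- Li, J.-S., and Qi, J. (2016). Ensemble control of time-invariant linear systems with linear parameter variation. *IEEE Transactions on Automatic Control*. arXiv:1410.1456.
- Liu, W., Dai, B., Humayun, A., Tay, C., Yu, C., Smith, L. B., Rehg, J. M., and Song, L. (2017). Iterative machine teaching. *ICML*. arXiv:1705.10470.
- Liu, W., Dai, B., Li, X., Liu, Z., Rehg, J. M., and Song, L. (2018). Towards black-box iterative machine teaching. *ICML*. arXiv:1710.07742.
- Liu, W., Liu, Z., Wang, H., Paull, L., Schölkopf, B., and Weller, A. (2021). Iterative teaching by label synthesis. *NeurIPS*. arXiv:2110.14432.
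- Qiu, Z., et al. (2023). Iterative teaching by data hallucination. *AISTATS*. arXiv:2210.17467.
- Rajput, S., Lee, K., and Papailiopoulos, D. (2022). Permutation-based SGD: Is random optimal? *ICLR*. arXiv:2102.09718.
- Yeo, T., Kamalaruban, P., Singla, A., Merchant, A., Asselborn, T., Faucon, L., Dillenbourg, P., and Cevher, V. (2019). Iterative classroom teaching. *AAAI*. arXiv:1811.03537.
- Zhang, C., Cao, X., Liu, W., Tsang, I. W., and Kwok, J. T. (2023). Nonparametric teaching for multiple learners. *NeurIPS*. arXiv:2311.10318.
- Zhu, X., Liu, J., and Lopes, M. (2017). No learner left behind: On the complexity of teaching multiple learners simultaneously. *IJCAI*.
- Zhu, X., Singla, A., Zilles, S., and Rafferty, A. N. (2018). An overview of machine teaching. arXiv:1801.05927.

## Appendix A: Proofs

### A.1 One sequence for a continuum of rates

Theorems 1 and 4 follow from the next proposition. A family of vectors *positively spans* $\mathbb R^n$ if every vector is a nonnegative combination of its members.

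**Proposition 1.** *Let $f_1,\dots,f_m:\mathbb R^n\to\mathbb R$ be convex and real analytic near $0$. Put $g_i=\nabla f_i(0)$ and $H_i=\nabla^2f_i(0)$. Assume that the $g_i$ positively span $\mathbb R^n$ and that $\sum_iH_i\succ0$. Then there are constants $c\in(0,1)$ and $C$, depending only on the $f_i$, with the following property.*

*Let $\|u^*\|\le c$, $0<\theta_{\min}\le c$ and $0<\varepsilon\le\frac12$. There is a sequence of $T\le C\theta_{\min}^{-1}\log\frac1\varepsilon$ steps $(i_t,s_t)$, with $s_t\in(0,1]$, such that the iteration*

$$
u^{t+1}=\mathrm{Proj}_{\mathcal U}\big(u^t-\theta s_t\nabla f_{i_t}(s_tu^t)\big)\tag{6}
$$

*ends with $\|u^T-u^*\|\le\varepsilon$. This holds for every $\theta\in[\theta_{\min},c]$, every $\|u^0\|\le c$, and every closed convex set $\mathcal U\supseteq B(u^*,C\theta)$.*

All constants in this subsection depend only on the $f_i$. Linear maps carry the operator norm.

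**Setting up the lessons.** Write $-\sum_hg_h$ as a nonnegative combination of the $g_h$. This gives weights $\pi_h\ge1$ with $\sum_h\pi_hg_h=0$. Choose a real linear map $A:\mathbb R^n\to\mathbb R^m$ with $\sum_h(Av)_hg_h=v$. For $v\in\mathbb C^n$ define

$$
\lambda^i_h(v)=2\pi_h-\mathbf 1[h=i]-(Av)_h,\qquad\text{so that}\qquad\sum_h\lambda_h^i(v)\,g_h=-g_i-v.\tag{7}
$$

Choose $a\in(0,1]$ and positive constants $\beta,\mu,\Lambda$ with the following properties.

- Each $\nabla f_i$ extends holomorphically to a neighbourhood of the complex ball $\|u\|\le a$. On that ball, it and its first two derivatives are bounded by $\beta$.
- Each $f_i$ is convex on the real ball $B(0,a)$. If $\bar H_i$ is any average of Hessians of $f_i$ over points of that ball, then $\sum_i\bar H_i\succeq\mu I$.
- If $\|v\|\le a$, then $|\lambda_h^i(v)|\le\Lambda$. If $v$ is also real, then $\lambda_h^i(v)>0$.

All three hold for small $a$, by continuity.

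For an integer $M$ fixed below, *lesson* $(i,v)$ consists of the long step $(i,1)$ followed by $M$ passes through the short steps $(h,\lambda_h^i(v)/M)$, $h=1,\dots,m$. Let $\Phi_i(u,\theta,v)$ be the result of applying these steps to $u$ without projection.

**Lemma 1.** *For each $r\ge1$ there are $M_r\ge\Lambda$ and $C_r$ such that the following holds for all $M\ge M_r$. On the complex domain $\|u\|\le a$, $|\theta|\le r$, $\|v\|\le a$,*

$$
\Phi_i(u,\theta,v)=u-\theta\big(H_iu-v+E_i(u,\theta,v)\big),\qquad\|E_i\|\le\beta\|u\|^2+C_r/M.
$$

*The map $E_i$ is holomorphic and is real at real arguments. Every state during the lesson is within $|\theta|\beta(1+m\Lambda)$ of $u$.*

*Proof.* Put $B=a+r\beta(1+m\Lambda)$ and $M_r=\Lambda B/a$. The scales $s$ in a lesson have total absolute value at most $1+m\Lambda$. So, as long as all gradients are evaluated in the ball of radius $a$, every state is within $|\theta|\beta(1+m\Lambda)$ of $u$ and has norm at most $B$.

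The long step evaluates its gradient at $u$. A short step from a state $u'$ evaluates it at $su'$, and $\|su'\|\le\Lambda B/M\le a$. By induction all steps are defined and holomorphic.

By (7), the stated formula holds with

$$
E_i=\big(\nabla f_i(u)-g_i-H_iu\big)+\sum_{\text{short steps }(h,s)}s\,\big(\nabla f_h(su')-g_h\big).
$$

The first term has norm at most $\beta\|u\|^2$. The sum has $mM$ terms, each of norm at most $\beta B\Lambda^2/M^2$. ∎

**The disc of rates.** Let $P_i$ be the orthogonal projector onto $\ker H_i$. Let $q$ be the largest norm of a product of $P_1,\dots,P_m$, each taken once, in any order. A vector whose norm is preserved by such a product lies in every kernel, so it is zero. Hence $q<1$.

Let $h_0$ be the smallest positive eigenvalue of any $H_i$. Put

$$
\nu=\frac{1-q}{3m},\qquad\text{and fix }r\ge1\text{ with }\quad rh_0-1\ge\frac{1+\sqrt n}{\nu}.
$$

Let $\mathcal A$ be the Banach space of bounded holomorphic maps from the disc $|\theta|<r$ to $\mathbb C^n$, with the supremum norm. Call an element *real* if it is real at real $\theta$.

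**Lemma 2.** *For each $i$ there are linear maps $\mathcal G:\mathcal A\to\mathcal A$ and $\mathcal B:\mathcal A\to\mathbb C^n$, taking real elements to real elements, such that*

$$
(I-\theta H_i)\,\mathcal GK+\mathcal BK=K,\qquad\|\mathcal BK\|\le\sqrt n\,\|K\|,\qquad\|\mathcal GK-P_iK\|\le\nu\|K\|.
$$

*Proof.* Work in a real orthonormal eigenbasis of $H_i$. In a coordinate $\iota$ with eigenvalue $0$, set $(\mathcal BK)_\iota=0$ and $(\mathcal GK)_\iota=K_\iota$. In a coordinate with eigenvalue $h>0$, the point $1/h$ lies in the disc, and we set

$$
(\mathcal BK)_\iota=K_\iota(1/h),\qquad(\mathcal GK)_\iota(\theta)=\frac{K_\iota(\theta)-K_\iota(1/h)}{1-\theta h}.
$$

The singularity is removable. The identity and the bound on $\mathcal B$ are immediate.

On a circle $|\theta|=r'$ with $1/h_0<r'<r$, the norm of $\mathcal GK-P_iK$ is at most $(1+\sqrt n)\|K\|/(r'h_0-1)$. Apply the maximum principle and let $r'\to r$. ∎

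**Lemma 3.** *There are $\delta>0$ and $M\ge M_r$ with the following property. Let $u^*\in\mathbb R^n$ and a real $F\in\mathcal A$ both have norm at most $\delta$. Then for each $i$ there are a real $v$ with $\|v\|\le a$ and a real $G\in\mathcal A$ such that*

$$
\Phi_i\big(u^*+\theta G(\theta),\theta,v\big)=u^*+\theta F(\theta)\quad\text{for all }|\theta|<r,\qquad\|G-P_iF\|\le3\nu\delta.
$$

*Proof.* Take $M=\lceil\delta^{-2}\rceil$. For $K\in\mathcal A$ with $\|K\|\le3\delta$, define

$$
\mathcal E(K)(\theta)=E_i\big(u^*+\theta\,\mathcal GK(\theta),\ \theta,\ H_iu^*+\mathcal BK\big).
$$

Since $\|\mathcal GK\|\le2\|K\|$, the first argument has norm at most $(1+6r)\delta$. The third has norm at most $(\beta+3\sqrt n)\delta$. For small $\delta$, both are below $a$ and $M\ge M_r$. Lemma 1 then gives

$$
\mathcal E(K)\in\mathcal A,\qquad\|\mathcal E(K)\|\le C_1\delta^2,\qquad C_1=\beta(1+6r)^2+C_r.
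$$

The constant $C_1$ does not depend on $\delta$, so we may also require $C_1\delta\le\nu$.

Let $\|K\|\le2\delta$ and $\|K'\|=1$, and fix $\theta$. The map $\zeta\mapsto\mathcal E(K+\zeta K')(\theta)$ is holomorphic for $|\zeta|<\delta$ and is bounded by $C_1\delta^2$. By Cauchy's estimate, its derivative at $0$ has norm at most $C_1\delta\le\nu$. Thus $\mathcal E$ is $\nu$-Lipschitz on the ball of radius $2\delta$, and it is bounded there by $\nu\delta$.

Since $\nu\le\frac13$, the map $K\mapsto F+\mathcal E(K)$ is a contraction of the closed set of real elements of that ball. Let $K$ be its fixed point, and put $G=\mathcal GK$ and $v=H_iu^*+\mathcal BK$. By Lemmas 1 and 2,

$$
\begin{aligned}
\Phi_i(u^*+\theta G,\theta,v)&=u^*+\theta\big((I-\theta H_i)G+\mathcal BK-\mathcal E(K)\big)\\
&=u^*+\theta\big(K-\mathcal E(K)\big)=u^*+\theta F.
\end{aligned}
$$

Finally,

$$
\|G-P_iF\|\le\|\mathcal GK-P_iK\|+\|K-F\|\le2\nu\delta+\nu\delta.\qquad∎
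$$

*Proof of Proposition 1.* Put $C_2=\delta+\beta(1+m\Lambda)$. Choose $c\in(0,1)$ with $c\le\delta$, $c\beta\le1$ and $(3+2C_2)c\le a$.

*Step 1: the exact trajectories.* Set $F_0=0$ and $i_l=1+(l\bmod m)$. Given $F_l$ with $\|F_l\|\le\delta$, apply Lemma 3 with $i=i_l$ to obtain $v_l$ and $F_{l+1}:=G$.

We have $F_{l+1}=P_{i_l}F_l+R_l$ with $\|R_l\|\le3\nu\delta$. Any $m$ consecutive projectors have a product of norm at most $q$. Unrolling the recursion therefore gives

$$
\|F_{l+1}\|\le3\nu\delta\cdot m(1+q+q^2+\cdots)=\delta.
$$

So the construction continues indefinitely.

Let $L$ be a multiple of $m$. Present the lessons $(i_l,v_l)$ in the order $l=L-1,\dots,0$. All scales lie in $(0,1]$, because each $v_l$ is real and $M\ge\Lambda$.

Fix a real $\theta\in[\theta_{\min},c]$. Let $\bar u^t$ be the unprojected trajectory that starts at $u^*+\theta F_L(\theta)$. After lesson $l$ it is at $u^*+\theta F_l(\theta)$, so it ends exactly at $u^*$. By Lemma 1 it always lies in $B(u^*,C_2\theta)$. Taking $C\ge C_2$, it lies in $\mathcal U$.

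*Step 2: the effect of one step.* Let $e^t=u^t-\bar u^t$. We have $\|\bar u^t\|\le(1+C_2)c$ and $\|e^0\|\le(2+C_2)c$. Both states therefore lie in $B(0,a)$ as long as $\|e^t\|\le\|e^0\|$.

In that case, the error after the gradient step and before projection is

$$
e^+=(I-Q_t)e^t,\qquad Q_t=\theta s_t^2\bar H^t.
$$

Here $\bar H^t$ is the average Hessian of the current function on the segment from $s_t\bar u^t$ to $s_tu^t$. Since $0\preceq Q_t\preceq I$,

$$
\|e^+-e^t\|^2\le\langle e^t,Q_te^t\rangle\le\|e^t\|^2-\|e^+\|^2.
$$

Since $\bar u^{t+1}\in\mathcal U$, the projection satisfies

$$
\|e^{t+1}-e^+\|^2\le\|e^+\|^2-\|e^{t+1}\|^2.
$$

With $\Delta_t=\|e^t\|^2-\|e^{t+1}\|^2$, these inequalities give

$$
\Delta_t\ge\langle e^t,Q_te^t\rangle\ge0,\qquad\|e^{t+1}-e^t\|^2\le2\Delta_t.\tag{8}
$$

By induction, $\|e^t\|$ is nonincreasing and (8) holds at every step.

*Step 3: the effect of one round.* A round of $m$ consecutive lessons has $n_0=m(1+mM)$ steps. It contains one long step of each type $i$, at a time $t_i$. Let $e$ be the error at the start of the round, and let $\Delta$ be the sum of $\Delta_t$ over the round.

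By (8) and Cauchy–Schwarz, $\|e^{t_i}-e\|^2\le2n_0\Delta$. Using $\beta\le1/\theta$, we obtain

$$
\mu\|e\|^2\le\sum_i\langle e,\bar H^{t_i}e\rangle\le2\sum_i\langle e^{t_i},\bar H^{t_i}e^{t_i}\rangle+4m\beta n_0\Delta\le\frac{2+4mn_0}{\theta}\,\Delta.
$$

Each round thus multiplies $\|e\|^2$ by at most $1-\mu\theta_{\min}/(2+4mn_0)$. Since $\|e^0\|\le1$ and $e^T=u^T-u^*$, it suffices to take $O(\theta_{\min}^{-1}\log\frac1\varepsilon)$ rounds. ∎

### A.2 Proof of Theorem 1

Let $\gamma=c_1\gamma_0$ and $\theta=\eta\gamma^2$, where $c_1\le\min\{c,1/C\}$ and $c,C$ come from the relevant application of Proposition 1. By (3),

$$
\gamma\le D,\qquad\gamma R\le c,\qquad c_1^2\alpha\le\theta\le c,\qquad C\theta\le\gamma\rho.\tag{9}
$$

**(i) Unconstrained students.** Let $b_1,\dots,b_k$ be an orthonormal basis of a subspace containing the rows of every $w_j^0-w^*$. The whole of $\mathbb R^d$ always qualifies. On the orthogonal complement, all students already agree with $w^*$.

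The example $(\pm\gamma sb_l,y)$ changes only the vector $wb_l\in\mathbb R^p$. In the variable $u=\gamma wb_l$, its effect is (6) with $\mathcal U=\mathbb R^p$ and

$$
f_{\pm,y}(u)=\ell_y(\pm u).
$$

These functions are convex and analytic near $0$, with positive definite Hessians. Their gradients $\pm\nabla\ell_y(0)$ positively span $\mathbb R^p$.

For each $l$ in turn, apply Proposition 1 with $u^*=\gamma w^*b_l$ and $\varepsilon=\gamma\epsilon/\sqrt k$. Its conditions hold by (9). Each $wb_l$ ends within $\epsilon/\sqrt k$ of $w^*b_l$, which proves (1). The total length is $O(k\alpha^{-1}\log\frac k{\gamma_0\epsilon})$.

**(ii) Projected students.** Let $V\subseteq\mathbb R^d$ have dimension $k=\min\{p,d\}$ and contain the rows of $w^*$. Let $b_1,\dots,b_k$ be an orthonormal basis of $V$. Let $\mathcal S$ be the space of matrices whose rows lie in $V$, and let $w_\perp$ be the component of $w$ orthogonal to $\mathcal S$.

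Fix a label $y_0$ with $g=\nabla\ell_{y_0}(0)\ne0$. Decrease $c_1$ so that, on scores of norm at most $c_1$,

$$
\langle g,\nabla\ell_{y_0}\rangle\ge\tfrac12\|g\|^2,\qquad0\preceq\nabla^2\ell_y\preceq c_1^{-2}I\quad\text{for all }y.
$$

All our examples will have norm at most $\gamma$. So all scores have norm at most $c_1$, and every projected update is nonexpansive on $\mathcal W$.

*Phase 1.* Repeat the example $(\gamma b_1,y_0)$. Define

$$
\psi_t=2R-\frac{\langle g,w^tb_1\rangle}{\|g\|}\in[R,3R].
$$

The gradient step leaves $w_\perp$ unchanged and raises this quantity by at least $\omega=\eta_{\min}\gamma\|g\|/2$. The projection then multiplies the whole matrix by some $\kappa_t\in(0,1]$. Hence

$$
\psi_{t+1}\ge\kappa_t(\psi_t+\omega)\ge\kappa_t\,\psi_t\Big(1+\frac\omega{3R}\Big).
$$

After $T_1$ steps,

$$
\|w_\perp^{T_1}\|\le R\prod_{t<T_1}\kappa_t\le3R\Big(1+\frac\omega{3R}\Big)^{-T_1}.
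$$

We have $\omega/R\ge c_1\alpha\|g\|/2$ and $\alpha\le1$. So $T_1=O(\alpha^{-1}\log\frac1{\gamma_0\epsilon})$ steps give $\|w_\perp\|\le\epsilon/2$.

*Phase 2.* Apply Proposition 1 on $\mathcal S$, with the functions $u\mapsto\ell_y(\pm ub_l)$, the set $\mathcal U=\gamma\mathcal W\cap\mathcal S$, the target $u^*=\gamma w^*$ and the accuracy $\varepsilon=\gamma\epsilon/2$. The gradients $\pm\nabla\ell_y(0)b_l^\top$ positively span $\mathcal S$, and the Hessians have a positive definite sum. The remaining conditions hold by (9). Since $\dim\mathcal S\le p^2$, the constants depend only on the loss.

Compare a student with a copy whose component $w_\perp$ is deleted at the start of this phase. The copy stays in $\mathcal S$, follows (6) in the variable $u=\gamma w$, and ends within $\epsilon/2$ of $w^*$. By nonexpansiveness, the student stays within $\epsilon/2$ of the copy. ∎

### A.3 Proof of Theorem 2

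Subscripts $0,\dots,k$ denote coordinates in the basis $b_0,\dots,b_k$. The subscript $\perp$ denotes the part orthogonal to $b_0$.

**The examples.** Let $c_t=\gamma^2-\tau^2(T-t)$, which lies in $[\gamma^2/2,\gamma^2]$. The quadratic in Algorithm 2 has one root of each sign, and the chosen root satisfies

$$
|\zeta_t|=\tfrac12\big(|a|+\sqrt{a^2+4c_t}\big)\ge\sqrt{c_t}.
$$

The new coordinate $a+\zeta_t=c_t/\zeta_t$ therefore has absolute value at most $\gamma$. By backward induction,

$$
|S_i^t|\le\gamma\ \ (i\ge1),\qquad\gamma/\sqrt2\le|\zeta_t|\le2\gamma,\qquad\|z^t\|^2\le5\gamma^2\le D^2.\tag{10}
$$

Since $S_0^t=\tau(T-t)$, equation (5) holds. The normalized margin is $\tau/\|z^t\|\ge1/\sqrt{10T}$.

**The exact trajectories.** Fix a student, and put $\theta=\eta\gamma^2$ and $\xi=1/20$. Then $\theta\beta\le\xi$ and $\gamma R\le\xi$.

Let $\psi=-\varphi_j'$ on $[-\frac12,\frac12]$, and extend $\psi$ continuously to $\mathbb R$ with slope $-\mu$. We analyse

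$$
w^{t+1}=w^t+\eta\,\psi(\langle w^t,z^t\rangle)\,z^t.\tag{11}
$$

We will show that all its margins lie in $[-\frac12,\frac12]$, so that it is the student's true trajectory.

For any $\chi\in\mathbb R$, define

$$
\lambda=\eta\psi(\chi),\qquad\omega=\frac{\chi+\lambda\gamma^2}{\tau},\qquad\bar w^t=\omega b_0-\lambda S^t.
$$

By (5), $\langle\bar w^t,z^t\rangle=\omega\tau-\lambda\gamma^2=\chi$. Also $\bar w^{t+1}=\bar w^t+\lambda z^t$. So $\bar w^t$ solves (11), and it ends at $\omega b_0$.

The map $\chi\mapsto\chi+\theta\psi(\chi)$ is continuous with slopes at least $1-\xi$, so it is onto $\mathbb R$. Choose $\chi$ so that $\omega=w_0^T$. The error $e^t=w^t-\bar w^t$ then satisfies $e_0^T=0$ and $e^T=w_\perp^T$.

**Contraction.** Put $r_t=\langle e^t,z^t\rangle$. For some $h_t\in[\mu,\beta]$ we have $e^{t+1}=e^t-\eta h_tr_tz^t$. Since $\eta h_t\|z^t\|^2\le1$,

$$
\|e^{t+1}\|^2\le\|e^t\|^2-\eta h_tr_t^2.\tag{12}
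$$

Because $e_0^T=0$, we have $e_0^t=\tau\sum_{t'\ge t}\eta h_{t'}r_{t'}$. Cauchy–Schwarz and (12) give

$$
|e_0^t|^2\le\tau^2\eta\beta T\,\|e^t\|^2=\tfrac12\theta\beta\,\|e^t\|^2\le\tfrac1{10}\|e^t\|^2.\tag{13}
$$

Consider a round of $k$ steps that starts at time $t$. Coordinate $i\ge1$ does not change before its turn $t_i$. So $r_{t_i}=\zeta_{t_i}e_i^t+\tau e_0^{t_i}$.

Use $(A+B)^2\ge A^2/2-B^2$ together with (10), (12), (13) and $k\tau^2\le\gamma^2/2$. This gives

$$
\sum_{i=1}^kr_{t_i}^2\ge\frac{\gamma^2}4\cdot\frac9{10}\|e^t\|^2-\frac{\gamma^2}{20}\|e^t\|^2\ge\frac{\gamma^2}6\|e^t\|^2.
$$

By (12), each round multiplies $\|e\|^2$ by at most $1-\bar\alpha/6$. Hence

$$
\|w_\perp^T\|\le\exp(-\bar\alpha n/12)\,\|e^0\|.\tag{14}
$$

**The margins stay small.** By (10) and (13),

$$
\|e_\perp^0\|\le R+|\lambda|\gamma\sqrt k,\qquad|e_0^0|\le\tfrac13\|e_\perp^0\|.
$$

We also have $\tau\bar w_0^0=\chi+\lambda\gamma^2/2$ and $|\bar w_0^0|\le R+|e_0^0|$. Since $\tau\le\gamma/\sqrt{2k}$, it follows that

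$$
|\chi|\le\gamma R+|\lambda|\gamma^2.
$$

On the other hand, $|\lambda|\gamma^2=\theta|\psi(\chi)|\le\xi(1+|\chi|)$. Together these give $|\chi|\le3\xi$ and $|\lambda|\gamma^2\le2\xi$. Using (12) and (13) again,

$$
\gamma|e_i^0|\le3\xi\ \ (i\ge1),\qquad\gamma\|e^0\|\le\xi\sqrt{10k},\qquad\tau|e_0^t|\le\xi/\sqrt2\ \ \text{for all }t.\tag{15}
$$

When coordinate $i\ge1$ is updated, it becomes

$$
(1-\eta h_t\zeta_t^2)\,e_i^t+\eta h_t\zeta_t^2\,(-\tau e_0^t/\zeta_t).
$$

This is a convex combination of $e_i^t$ and a number of absolute value at most $\xi/\gamma$. Thus $\gamma|e_i^t|\le3\xi$ at all times. Every margin therefore satisfies

$$
|\langle w^t,z^t\rangle|\le|\chi|+|r_t|\le3\xi+6\xi+\xi=\tfrac12.
$$

So (11) is the true trajectory.

**The angle.** By (4), each step raises $w_0$ by at least $\eta\mu\tau$. Since $T\ge\bar\alpha^{-2}$,

$$
\gamma w_0^T\ge-\xi+\bar\alpha\sqrt{T/2}\ge\tfrac12.
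$$

The final angle is therefore acute. By (14) and (15), its tangent is

$$
\frac{\|w_\perp^T\|}{w_0^T}\le2\xi\sqrt{10k}\,\exp(-\bar\alpha n/12)\le\sqrt d\,\exp(-\bar\alpha n/12)\le\epsilon.\qquad∎
$$

### A.4 Proof of Theorem 3

The students are deterministic, so any run of any teacher produces a sequence of examples. It suffices to prove the bounds for every sequence.

With $z=yx$, one step is $w\mapsto w+\eta\sigma(-\langle w,z\rangle)z$. Its Jacobian is $I-\eta hzz^\top$ for some $h\in[0,\frac14]$. This matrix has $d-1$ singular values equal to $1$. The remaining one is at most $1$ and at least

$$
1-\eta\|x\|^2/4\ge\exp(-\eta\|x\|^2/2).\tag{16}
$$

The second derivative of the step has norm at most $\eta D^3$.

**(i)** Let $b_1,\dots,b_k$ be orthonormal, and let $r=\epsilon^{3/4}$, which is at most $R$ for small $\epsilon$. Start one student at each $rb_l$ and all others at $0$. Suppose that a sequence of length $T<\frac{k-1}{4\eta D^2}\log\frac1\epsilon$ succeeds.

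Let $\Psi$ map initial states to final states. All the Jacobians have norm at most $1$, so the chain rule bounds the second derivative of $\Psi$ by $T\eta D^3$.

Let $J$ be the Jacobian of $\Psi$ at $0$, restricted to the span of the $b_l$. Let $s_1\ge\dots\ge s_k$ be its singular values. By (16), each step multiplies any $k$-dimensional volume by at least $\exp(-\eta D^2/2)$. Since $s_1\le1$,

$$
s_2^{\,k-1}\ge s_1\cdots s_k\ge\exp(-\eta D^2T/2),\qquad\text{so}\qquad s_2\ge\epsilon^{1/8}.
$$

Let $Q$ project onto the orthogonal complement of a line containing $w^*$. The map $QJ$ differs from $J$ by a map of rank at most one, so $\|QJ\|\ge s_2$. Hence $\|QJb_l\|\ge\epsilon^{1/8}/\sqrt k$ for some $l$. Taylor's theorem gives

$$
\|Q\Psi(rb_l)-Q\Psi(0)\|\ge\epsilon^{7/8}/\sqrt k-T\eta D^3\epsilon^{3/2}.
$$

Under (1), the left side is at most $2\epsilon$. Under (2), it is at most $2\epsilon(r+\eta DT)$, because final states have norm at most $r+\eta DT$. Since $T=O(\log\frac1\epsilon)$, both cases are impossible for small $\epsilon$.

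**(ii)** Suppose that $\epsilon_t^2\le A/t$ for all large $t$, where $A>0$. Once $\epsilon_t\le1$, each student moves by at least $\eta\sigma_0\|x^t\|$ in step $t$. It also moves by at most $\epsilon_t+\epsilon_{t+1}$. So for large $t$,

$$
\eta\|x^t\|^2/2\le\frac{2A}{\eta\sigma_0^2\,t}.
$$

By the mean value theorem, step $t$ multiplies the difference between the two students by a matrix $I-\eta hzz^\top$ with $h\in[0,\frac14]$. By (16), their distance is never zero, and for large $t$ it is at least a positive constant times $t^{-2A/(\eta\sigma_0^2)}$. Their distance is also at most $2\sqrt{A/t}$. This forces $A\ge\eta\sigma_0^2/4$. ∎

## Appendix B: Re-scalable Pool-based Teaching with Hard Labels

Here the teacher has a finite pool of examples $(x_i,y_i)$, $i=1,\dots,m$. It may present $(sx_i,y_i)$ for any $0<s\le1$. It cannot change a label or a direction. Each student may use its own closed convex set $\mathcal W_j\supseteq B(w^*,\rho)$, where the teacher knows only $\rho\in(0,\infty]$. Define $\gamma_0$ and $\alpha$ by (3), with $1$ in place of $D$.

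**Theorem 4.** *Let the loss be regular, and suppose that the matrices $\nabla\ell_{y_i}(0)\,x_i^\top$ positively span $\mathbb R^{p\times d}$. Then for $0<\epsilon\le R/2$, one sequence of at most $C\alpha^{-1}\log\frac1{\gamma_0\epsilon}$ rescaled pool examples achieves (1) for all students. The constant $C$ depends only on the loss and the pool.*

*For unconstrained logistic students, the following are equivalent.*

*(a) No nonzero vector $a$ satisfies $y_i\langle a,x_i\rangle\ge0$ for all $i$.*

*(b) Every single student can be brought arbitrarily close to every target.*

*(c) Every classroom can be taught every target with $O(\log\frac1\epsilon)$ common examples and no feedback.*

*Proof.* Put $f_i(u)=\ell_{y_i}(ux_i)$. These functions are convex and analytic near $0$, and their gradients $g_i$ at $0$ positively span by assumption.

If $H_iu=0$ for all $i$, then $ux_i=0$ for all $i$, because $\nabla^2\ell_{y_i}(0)\succ0$. Then $\langle u,g_i\rangle=0$ for all $i$, so $u=0$. Thus $\sum_iH_i\succ0$.

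With $u=\gamma w$ and $\theta=\eta\gamma^2$, the example $(\gamma sx_i,y_i)$ acts as (6) with $\mathcal U=\gamma\mathcal W_j$. Choose $\gamma$ as in (9) and apply Proposition 1 with $\varepsilon=\gamma\epsilon$. This proves the first claim.

For the logistic loss, $g_i=-y_ix_i/2$. A finitely generated cone is the whole space exactly when it lies in no closed half-space through the origin. So (a) is equivalent to positive spanning, and (a) implies (c). Clearly (c) implies (b).

If (a) fails for a vector $a$, then no example decreases $\langle a,w\rangle$. A student who starts at $0$ then cannot approach the target $-a$, so (b) fails. ∎
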